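# Numerical validation of solutions of complementarity problems: A short proof of the slope enclosure

Claude

*Autonomous unpublished manuscript*

**Summary.** This note gives a short proof of the theorem of Alefeld, Chen and Potra that turns an interval slope of $f$ on a box into an interval slope of $\min(f(x),x)$. The product rule for differences, applied to a complementarity relation, yields the slope in one line, and the enclosure is read off from it. The theorem is obtained under its original hypotheses and with its original intervals. For continuous $f$, it justifies a test that includes or excludes solutions of the nonlinear complementarity problem.

*Mathematics Subject Classification:* 65K10, 65G20, 90C33

## 1 Introduction

Given a continuous map $f:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a point $z$ with

$$z\ge 0,\qquad f(z)\ge 0,\qquad z^{\mathrm T}f(z)=0 .$$

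Its solutions are the zeros of the componentwise minimum

$$F(z)=\min(f(z),z). \tag{1.1}$$

A small value of $F$ at a computed point $x$ does not show that a zero lies nearby. A test of Krawczyk type can show this, provided one has an interval matrix $\delta F(x,[x])$ for a box $[x]\ni x$ such that

$$F(x)-F(y)\in\delta F(x,[x])(x-y)\quad\text{for all }y\in[x]. \tag{1.2}$$

Alefeld, Chen and Potra constructed such a matrix for affine $f$ in [1], and for any $f$ with an interval slope in [2]. The main theorem of the latter paper, [2, Theorem 3.1], states that their matrix satisfies (1.2). Its proof defines a slope by a table of nine sign patterns and verifies the table in four cases. It then treats the four lines in the definition of $\delta F(x,[x])$. The third line is split again according to the position of $y$, and the fourth is left to analogy.

A shorter route can be assembled from slope arithmetic. One writes $F(z)=z-\max(z-f(z),0)$ and applies the rule of Ratz [10] and Kolev [7] that the slopes of a convex function lie between its two extreme chords. See Rump [11] and Schnurr [12] for slopes of nonsmooth expressions. This route needs the monotonicity of difference quotients of convex functions and the chain rule for slopes. The extreme chords must then be evaluated for each sign pattern, with separate treatment when a chord shrinks to a point.

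The proof given here needs neither the table nor a result on convex functions, and it never asks which term attains the minimum at $y$. The idea is to take differences in the polynomial relation

$$(z_i-F_i(z))\,(f_i(z)-F_i(z))=0$$

instead of in (1.1). This expresses the increment of $F_i$ as a weighted mean of the increments of $f_i$ and $z_i$. Each weight is a sum of two nonnegative terms, and the endpoints in [2] come from bounding or dropping one term.

The ingredients are known. The product rule belongs to slope arithmetic [8], and its symmetric form is used in secant linearization [6]. The representation of an increment of a minimum as a convex combination also underlies the error bounds of Chen and Xiang [5]. Our coefficient is the divided difference of the positive part in the form $(a_++b_+)/(|a|+|b|)$, which is familiar from the projection onto the semidefinite cone [9]. What this note contributes is the resulting proof of the enclosure.

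Section 2 derives the slope and Sect. 3 encloses it. Lemma 2.1 and the proof of Theorem 3.1 form the entire argument and use no cited result. Section 4 deduces the validation test. Throughout, $[x]$ is a compact box, $x\in[x]$ is fixed, $e_i$ is the $i$th unit vector, and a subscript $i$ on a matrix selects its $i$th row.

## 2 The slope of the minimum function

As in [2], we assume that $f$ has an interval slope $\delta f(x,[x])$. This is an $n\times n$ interval matrix such that for every $y\in[x]$ there is a real matrix $\delta f(x,y)$ with

$$f(x)-f(y)=\delta f(x,y)(x-y),\qquad \delta f(x,y)\in\delta f(x,[x]). \tag{2.1}$$

Fix an index $i$, put $h_i(z)=z_i-f_i(z)$, and define

$$u(z)=z_i-F_i(z)=\max(h_i(z),0),\qquad v(z)=f_i(z)-F_i(z)=\max(-h_i(z),0).$$

Thus $u\ge0$, $v\ge 0$ and $uv=0$.

**Lemma 2.1** *Let $y\in[x]$, $p=u(x)+u(y)$ and $q=v(x)+v(y)$. Under (2.1), the equation*

$$F_i(x)-F_i(y)=\bigl(t\,(\delta f_i(x,y)-e_i^{\mathrm T})+e_i^{\mathrm T}\bigr)(x-y) \tag{2.2}$$

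*holds with $t=p/(p+q)$ if $p+q>0$, and with every real $t$ if $p=q=0$.*

*Proof.* Write $\Delta g=g(x)-g(y)$. By (2.1), equation (2.2) says that $\Delta F_i=t\,\Delta f_i+(1-t)(x_i-y_i)$. Since $uv=0$,

$$0=2\Delta(uv)=p\,\Delta v+q\,\Delta u=p\,\Delta f_i+q\,(x_i-y_i)-(p+q)\,\Delta F_i .$$

If $p+q>0$, divide by $p+q$. Otherwise $u$ and $v$ vanish at both points, so $\Delta F_i=\Delta f_i=x_i-y_i$. □

*Remark 2.1* With the choice $t=0$ for $p=q=0$, the row in (2.2) reproduces all nine entries of [2, Table 1].

## 3 Interval evaluation

For each $i$, let $a_i=h_i(x)$, and let $m_i$ and $M_i$ be real numbers with

$$m_i\le h_i(y)\le M_i\quad\text{for all }y\in[x]. \tag{3.1}$$

Define the nonempty interval

$$
T_i=\begin{cases}
[0,0], & M_i\le 0,\\
[1,1], & m_i\ge 0,\\
[\,0,\;M_i/(M_i-a_i)\,], & a_i\le 0<M_i,\\
[\,a_i/(a_i-m_i),\;1\,], & m_i<0<a_i .
\end{cases} \tag{3.2}
$$

At least one line applies, and if two apply, either may be chosen. The interval matrix $\delta F(x,[x])$ has the rows

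$$\delta F_i(x,[x])=T_i\,(\delta f_i(x,[x])-e_i^{\mathrm T})+e_i^{\mathrm T}. \tag{3.3}$$

When $m_i$ and $M_i$ are the minimum and maximum of $h_i$ on $[x]$, this is exactly the matrix of [2, Sect. 3]. In the notation used there, $m_i=h_i(y^{i,1})$ and $M_i=h_i(y^{i,2})$, and the two quotients in (3.2) are $\alpha_i$ and $\beta_i$. The sets $S_i^+$, $S_i^0$ and $S_i^-$ are those on which $h_i$ is negative, zero and positive, respectively. The following statement therefore contains [2, Theorem 3.1].

**Theorem 3.1** *Assume (2.1) and (3.1). For every $y\in[x]$ there is a real matrix $S\in\delta F(x,[x])$ with $F(x)-F(y)=S(x-y)$. In particular,*

$$F(x)-F(y)\in\delta F(x,[x])(x-y)\quad\text{for all }y\in[x].$$

*Proof.* Fix $y$ and $i$. It suffices to satisfy (2.2) with some $t\in T_i$, for the row in (2.2) then lies in (3.3) and serves as $S_i$. By Lemma 2.1, any $t\in T_i$ will do if $p=q=0$. Otherwise take $t=p/(p+q)\in[0,1]$, where

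$$p=\max(a_i,0)+\max(h_i(y),0),\qquad q=\max(-a_i,0)+\max(-h_i(y),0).$$

By (3.1), the conditions in the four lines of (3.2) give, in order,

$$
\begin{array}{lll}
p=0, &\text{so}& t=0;\\[4pt]
q=0, &\text{so}& t=1;\\[4pt]
p\le M_i,\ \ q\ge -a_i, &\text{so}& t\le \dfrac{M_i}{M_i+q}\le\dfrac{M_i}{M_i-a_i};\\[10pt]
p\ge a_i,\ \ q\le -m_i, &\text{so}& t\ge \dfrac{a_i}{a_i+q}\ge\dfrac{a_i}{a_i-m_i}.
\end{array}
$$

Hence $t\in T_i$. □

*Remark 3.1* The bounds in (3.1) need not be attained, so the global optimization problems discussed in [2, Remark 3.1] need not be solved exactly. For example, (2.1) allows the choice

$$[m_i,M_i]=a_i+(e_i^{\mathrm T}-\delta f_i(x,[x]))([x]-x).$$

Since $T_i\subseteq[0,1]$, every admissible choice gives a matrix contained in the coarse enclosure $[0,1](\delta f(x,[x])-I)+I$ of that remark.

## 4 Algorithm and an example

For completeness we deduce the test of [2, Algorithm 1] by the standard argument; compare [3,4]. Choose a nonsingular real matrix $A$ and evaluate, in interval arithmetic,

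$$L=x-A^{-1}F(x)+\bigl(I-A^{-1}\delta F(x,[x])\bigr)([x]-x). \tag{4.1}$$

We use Brouwer's theorem: a continuous map of a nonempty compact convex subset of $R^n$ into itself has a fixed point.

**Corollary 4.1** *Let $f$ be continuous, and assume (2.1) and (3.1).*

1. *If $L\subseteq[x]$, the NCP has a solution in $[x]$.*
2. *If $L\cap[x]=\emptyset$, the NCP has no solution in $[x]$.*

*Proof.* The solutions of the NCP are the fixed points of the continuous map $G(y)=y-A^{-1}F(y)$. For $y\in[x]$ and $S$ as in Theorem 3.1,

$$G(y)=x-A^{-1}F(x)+(I-A^{-1}S)(y-x)\in L .$$

Part 1 now follows from Brouwer's theorem. Part 2 follows because every fixed point in $[x]$ also lies in $L$. □

*Example.* Let $n=1$, $f(z)=2z+z^2$, $x=0.1$ and $[x]=[-0.1,\,0.3]$. Here $\delta f(x,y)=2+x+y$, so we take $\delta f(x,[x])=[2,\,2.4]$. The function $h_1(z)=-z-z^2$ decreases on $[x]$, which gives $m_1=-0.39$, $a_1=-0.11$ and $M_1=0.09$. The third line of (3.2) applies, and

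$$T_1=[0,\,0.45],\qquad \delta F(x,[x])=[1,\,1.63].$$

With $A=1.25$, formula (4.1) yields $L=[-0.0408,\,0.0808]\subseteq[x]$. The test thus certifies a solution in $[x]$. This solution is $z=0$, where $F$ is not differentiable.
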